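\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[round, comma]{natbib}
\usepackage{hyperref}
\usepackage{times}

\def\moo{\{-1, 1\}}
\def\eps{\epsilon}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\cC{\mathcal{C}}
\def\adeg{\widetilde{\deg}}
\def\adegp{\widetilde{\deg}_+}
\def\adegn{\widetilde{\deg}_-}
\DeclareMathOperator{\MAJ}{MAJ}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Enc}{Enc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{A Nearly Cubic Gap for One-Sided Approximation\\ in Reliable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanade and Thaler (2014) showed that a concept class can be fully reliably
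learned when its members have both positive and negative \emph{one-sided}
polynomial approximations of low degree and weight. Their example is majority.
Both of its one-sided approximate degrees are $\tilde{O}(\sqrt{n})$, whereas
the point-wise approximations used in agnostic learning need degree
$\Omega(n)$. To our knowledge, no total function was known to beat this
quadratic gap.

For every $\delta>0$, we construct a total function on $n$ variables whose
one-sided approximate degrees are both $\tilde{O}(n^{1/3})$ and whose
approximate degree is $\Omega(n^{1-\delta})$. It yields a class that is fully
reliably learnable in time $2^{\tilde{O}(n^{1/3})}$, although every feature
space that approximates the class point-wise has dimension
$2^{\Omega(n^{1-\delta})}$. One of our two polynomials has zero error, and the
cubic exponent is optimal among functions with this property. The main tool is
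a secret-shared certificate that turns a partial function into a total one
without helping low-degree polynomials to compute it. We also answer a question
of Kanade and Thaler by showing that one-sided approximations of majority admit
no tradeoff between weight and degree.
\end{abstract}
\newpage

\section{Introduction}
\label{sec:intro}

A classifier that screens patients may be useful only if its answers can be
trusted, even if it often declines to answer. The \emph{reliable} agnostic
model of \citet{KKM} formalizes such requirements without assumptions on the
data. A positive reliable learner must almost never report a false positive,
and a negative reliable learner must almost never report a false negative. A
\emph{fully reliable} learner may abstain, but must almost never err in either
direction. Each competes with the best classifier from a given class that obeys
the same restriction exactly.

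\citet{KT} connected this model to polynomial approximation. Agnostic learning
by $L_1$-regression \citep{KKMS} uses polynomials that are close to the target
$f$ everywhere, so its cost is exponential in the approximate degree
$\adeg(f)$. Reliable learning can use polynomials that are close to $f$ on one
side and overshoot freely on the other. Their least degrees are denoted by
$\adegp(f)$ and $\adegn(f)$. As long as the coefficients are not too large, the
cost of fully reliable learning is exponential only in
\[
d(f)=\max\{\adegp(f),\ \adegn(f)\}.
\]
Kanade and Thaler showed that $d(\MAJ)=\tilde{O}(\sqrt n)$, while
$\adeg(\MAJ)=\Omega(n)$ by a theorem of \citet{Paturi}. One-sided approximation
therefore takes a square root of the exponent in the running time. We ask
whether it can save more.

\subsection{Our Contributions}

We show that it can nearly take a cube root. Our results are as follows, where
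$\delta>0$ is an arbitrary constant.

\begin{itemize}
\item For $b\le a$, there is a total function on $\tilde{O}(a^2b)$ variables
with $\adegp(f)=\tilde{O}(a)$, $\adegn(f)=\tilde{O}(b)$ and
$\adeg(f)=\Omega((a^2b)^{1-\delta})$ (Theorem~\ref{thm:main}). Taking $b=a$
makes $\adeg(f)$ nearly cubic in $d(f)$. Taking $b$ constant makes it nearly
quadratic in the product $\adegp(f)\cdot\adegn(f)$, whereas for majority it is
about equal to that product.
\item There is a concept class that is fully reliably learnable to constant
error in time $2^{\tilde{O}(n^{1/3})}$, but needs $2^{\Omega(n^{1-\delta})}$
features of any kind to be approximated point-wise (Corollary~\ref{cor:learn}).
\item The negative approximation in our construction has zero error. For every
function with this property the approximate degree is $\tilde{O}(a^2b)$, so the
construction is essentially optimal among them (Theorem~\ref{thm:upper}).
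\item Every one-sided $\eps$-approximation of majority has weight
$2^{\Omega(\sqrt{n\log(1/\eps)})}$, whatever its degree
(Theorem~\ref{thm:maj}). \citet{KT} asked whether their weight-degree tradeoffs
for DNFs extend to majorities. They do not.
\end{itemize}

Our starting point is the function $\OR_b\circ\AND_{a^2}$ of \citet{MP}. A sum
of approximations to its $\AND$ gates is a positive approximation of degree
$\tilde{O}(a)$. The product of the numbers of false inputs to these gates gives
a negative approximation of degree $b$. The function has \emph{exact} degree
$a^2b$, but its approximate degree is only $O(a\sqrt b)$ \citep{HMW}, because
approximation saves a square root at each level. We remove both savings. At the
top we use a constant-width DNF of nearly linear approximate degree, due to
\citet{SherstovDNF}.

The main work is at the bottom. Suppose we are promised that exactly one of two
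$m$-bit strings is balanced, and must say which. This needs degree $\Omega(m)$
to approximate. Yet each answer is recognized by a quadratic polynomial, namely
the squared imbalance of the other string. To obtain a total function, we
require the input to contain a certificate of the promise. It is checked by
$\tilde{O}(m)$ local tests, so it can be verified in degree
$\tilde{O}(\sqrt m)$. An ordinary certificate, such as a list of partial sums,
would reveal the answer. Ours is secret-shared, so that a few of its bits
reveal little more than a few bits of the two strings.

\subsection{Related Work}

One-sided approximate degree was introduced by \citet{BT15}. Neither one-sided
degree controls $\adeg(f)$ by itself, since the DNFs of \citet{SherstovDNF}
have $\adegp=O(1)$. \citet{KKWY} proved that $\deg(f)=\tilde{O}(d^3)$ when $f$
has \emph{zero-error} one-sided approximations of degree $d$ on both sides.
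They conjectured a polynomial bound on $\adeg(f)$ when constant error is
allowed, and \citet{PP} studied this conjecture further. These papers use the
name \emph{approximate nondeterministic degree}, for a measure that equals
one-sided approximate degree up to constant factors. Our example shows that the
exponent in any such bound is at least $3$. The largest gaps we know of in
earlier work are the quadratic one for majority and the nearly quadratic one
between approximate degree and certificate complexity \citep{BT17}.

Making a promise checkable by adding a certificate to the input is the idea
behind the cheat sheets of \citet{ABK}. They hide the location of the
certificate, while we hide its content. The tools for doing so come from
cryptography. We use the secret sharing scheme of \citet{Shamir}, its
multiplicative property \citep{BGW}, and its recursive composition
(cf.\ \citealp{HM}). Our notion of privacy is that of probing-secure circuits
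\citep{ISW}, where masks on the edges of an expander were used by
\citet{Ajtai} and \citet{ADF}. Our composition step plays the role of the
composition theorem of \citet{SherstovDPT}, and we prove the form we need
directly.

Weight-degree tradeoffs for point-wise approximation were studied by
\citet{STT} and \citet{BMTW}. Our bound for majority turns weight into degree
by a random substitution, in the manner of \citet{KP}. Finally, some recent
learners go beyond regression over a fixed set of features \citep{DKR,PV}. Our
lower bounds concern polynomials and fixed feature spaces, and do not apply to
such learners.

\subsubsection*{Organization}

Section~\ref{sec:prelim} gives definitions and the known results that we use.
Section~\ref{sec:gadget} builds the secret-shared certificate, and
Section~\ref{sec:main} uses it to prove the separation.
Section~\ref{sec:tradeoff} treats majority. Section~\ref{sec:limits} proves the
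matching upper bound for functions with a zero-error side, and
Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries and Definitions}
\label{sec:prelim}

Boolean functions map $\moo^n$ to $\moo$, and $+1$ means true. When it is
convenient we read a variable as a bit in $\{0,1\}$. This affine change does
not affect degrees.

\subsection{Reliable Learning}

A learner receives independent examples from an arbitrary distribution on
$\moo^n\times\moo$, and must succeed with probability at least $2/3$. We assume
that each concept class $\cC$ contains the two constant functions.

\begin{definition}[Reliable Learning \citep{KKM}]
A \emph{positive reliable} learner for $\cC$ with error parameter $\eps$
outputs a hypothesis whose probability of a false positive is at most $\eps$.
Its probability of a false negative must be at most $\eps$ more than that of
any $c_+\in\cC$ with no false positives. \emph{Negative reliable} learning is
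defined symmetrically, by comparison with any $c_-\in\cC$ with no false
negatives. A \emph{fully reliable} learner outputs a hypothesis that may
abstain and that errs with probability at most $\eps$. It must abstain with
probability at most $\Pr[c_+(x)\ne c_-(x)]+\eps$ for every such pair $c_+,c_-$.
\end{definition}

\subsection{Approximating Polynomials}

Polynomials on the cube are multilinear. The \emph{weight} of a polynomial is
the $\ell_1$ norm of its coefficients in the $\pm1$ variables. We write
$\adeg_\eps(f)$ for the least degree of a polynomial that is within $\eps$ of
$f$ at every input, and $\adeg(f)=\adeg_{1/3}(f)$. By standard error reduction,
$\adeg_{1/4}(f)=O(\adeg(f))$.

\begin{definition}[One-Sided Approximation]
A polynomial $p$ is a \emph{positive one-sided $\eps$-approximation} of $f$ if
$p\ge1-\eps$ on $f^{-1}(1)$ and $|p+1|\le\eps$ on $f^{-1}(-1)$. It is a
\emph{negative} one if $-p$ is a positive one-sided $\eps$-approximation of
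$-f$. The least degrees of such polynomials are $\adeg_{+,\eps}(f)$ and
$\adeg_{-,\eps}(f)$. We omit $\eps$ when it is $1/3$.
\end{definition}

We will use a rescaled form of this definition. Call $p$ an
\emph{$\eps$-detector} for a set if $p\ge1$ on the set and $|p|\le\eps$ off it.
If $p$ is an $\eps$-detector for $f^{-1}(1)$, then $2p-1$ is a positive
one-sided $2\eps$-approximation. If $q$ is an $\eps$-detector for $f^{-1}(-1)$,
then $1-2q$ is a negative one. Conversely, a positive one-sided
$\eps$-approximation $P$ gives the $\frac{\eps}{2-\eps}$-detector
$(P+1)/(2-\eps)$, and similarly on the negative side.

\subsection{Additional Notation}

The notation $\tilde{O}$ suppresses powers of the logarithm of the number of
variables. Implied constants may depend on the fixed parameters
$\delta,\gamma,\ell$. A \emph{signed measure} $\nu$ is a real function on a
finite set. We write $\langle g,\nu\rangle=\sum_x g(x)\nu(x)$ and
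$\|\nu\|_1=\sum_x|\nu(x)|$.

\subsection{Known Results}

\begin{theorem}[\citealp{KT}; \citealp{KKM}]
\label{thm:KT}
If every member of $\cC$ has a positive (negative) one-sided
$\eps$-approximation of degree at most $d$ and weight at most $W$, then $\cC$
is positive (negative) reliably learnable with error parameter $\eps$ in time
$\poly(n^d,W,1/\eps)$. If both conditions hold, then $\cC$ is fully reliably
learnable with error parameter $4\eps$ in the same time.
\end{theorem}

\begin{theorem}[\citealp{BCWZ}]
\label{thm:and}
For $2^{-s}\le\xi\le1/3$, the least degree of a polynomial that is point-wise
within $\xi$ of the $\{0,1\}$-valued conjunction of $s$ bits is
$\Theta(\sqrt{s\log(1/\xi)})$.
\end{theorem}

The upper bound holds trivially for smaller $\xi$. After dividing by the value
at the satisfying input and squaring, we may assume that the polynomial equals
$1$ there and lies in $[0,\xi]$ elsewhere.

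\begin{theorem}[\citealp{SherstovDNF}]
\label{thm:dnf}
For every $\gamma>0$ there are constants $w$ and $c>0$ such that, for every
$k\ge1$, some DNF $H$ on $k$ variables has width at most $w$ and
$\adeg(H)\ge ck^{1-\gamma}$.
\end{theorem}

For $f:\moo^n\to\moo$, the \emph{pattern class} of $f$ consists of the
functions $f(e_1x_{1,j_1},\dots,e_nx_{n,j_n})$ of the $2n$ variables
$x_{i,1},x_{i,2}$, where $e\in\moo^n$ and $j\in\{1,2\}^n$. The next theorem is
the approximate rank bound for pattern matrices.

\begin{theorem}[\citealp{SherstovPM}]
\label{thm:pattern}
Suppose that a linear space of real functions contains a point-wise
$1/4$-approximation of every member of the pattern class of $f$. Then its
dimension is $\Omega(2^{\adeg(f)})$.
\end{theorem}

We also use two classical facts. By \emph{symmetrization} \citep{MP}, the
average of a degree-$d$ polynomial over the strings of Hamming weight $i$ is a
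polynomial in $i$ of degree at most $d$. By \emph{Markov's inequality}, a
univariate polynomial $R$ of degree at most $d$ with $|R|\le1$ on $[0,1]$
satisfies $|R'(0)|\le2d^2$.

\section{A Certificate That Hides the Answer}
\label{sec:gadget}

Fix an odd constant $\ell=2r+1\ge3$, and let $I=\{1,\dots,\ell\}$. For $t\ge1$,
let $V=I^t$ and $m=\ell^t$. For two strings $y,z\in\{0,1\}^V$, define the
integers
\[
\alpha=\sum_{v\in V}y_v-\frac{m-1}{2},\qquad
\beta=\sum_{v\in V}z_v-\frac{m-1}{2}.
\]
Let $\Pi$ be the set of pairs $(y,z)$ for which exactly one of $\alpha,\beta$
is zero. For $(y,z)\in\Pi$, put $\val(y,z)=+1$ if $\alpha\ne0$, and
$\val(y,z)=-1$ if $\beta\ne0$.

\begin{theorem}
\label{thm:gadget}
There is an $N=O(m\log^3m)$ such that the following holds, where each
$x\in\moo^N$ stores a pair $(y,z)$ in its first $2m$ bits. There are
$O(m\log m)$ tests, each a function of $O(\log^2m)$ bits of $x$, and a
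randomized map $\Enc:\Pi\to\moo^N$, with these properties.
\begin{enumerate}
\item \emph{Soundness.} If $x$ passes every test, then the pair it stores is in
$\Pi$.
\item \emph{Completeness.} The string $\Enc(y,z)$ always stores $(y,z)$ and
passes every test.
\item \emph{Privacy.} For every $M\subseteq[N]$ there is a set $U\subseteq V$
with $|U|\le2^{t+1}|M|$ such that, for $(y,z)\in\Pi$, the distribution of
$\Enc(y,z)|_M$ is determined by $y|_U$ and $z|_U$.
\end{enumerate}
\end{theorem}

Let $\F$ be a prime field with $m<|\F|\le2m$. Then $I$ is a set of distinct
nonzero elements of $\F$. Each of $\alpha,\beta$ vanishes in $\F$ only if it
vanishes as an integer. We will express the promise by equations on secret
shares, and then make each equation locally checkable.

\subsection{Sharing a Field Element}

Regard $V$ as the set of leaves of the $\ell$-ary tree of depth $t$. Its nodes
are the words $u$ over $I$ of length at most $t$, and its root is the empty
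word $\varnothing$. Let $V_u$ be the set of leaves below $u$. By Lagrange
interpolation, there are $\lambda_1,\dots,\lambda_\ell\in\F$ with
$g(0)=\sum_{i\in I}\lambda_ig(i)$ for every polynomial $g$ of degree at most
$2r$. Extend a table $A:V\to\F$ to all nodes by
\[
A[v]=A(v)\quad\text{for } v\in V,\qquad
A[u]=\sum_{i\in I}\lambda_iA[ui]\quad\text{for internal } u.
\]
Thus $A[u]$ is a linear form in the entries of $A$ on $V_u$. Call $A$
\emph{consistent} if, at every internal node $u$, the map $i\mapsto A[ui]$
agrees on $I$ with a polynomial of degree at most $r$. At each $u$, this
amounts to $r$ linear equations in the entries on $V_u$.

A \emph{random sharing} of $c\in\F$ is defined recursively. At depth $0$ it is
$c$ itself. Otherwise, choose a uniformly random polynomial $g$ of degree at
most $r$ with $g(0)=c$, and put an independent random sharing of $g(i)$ on the
$i$th subtree. The resulting table is consistent and has $A[\varnothing]=c$.

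\begin{lemma}
\label{lem:share}
If $A$ and $B$ are consistent, then their entry-wise product satisfies
$(AB)[\varnothing]=A[\varnothing]B[\varnothing]$. If $U\subseteq V$ and
$|U|<(r+1)^t$, then the restriction to $U$ of a random sharing of $c$ has a
distribution that does not depend on $c$.
\end{lemma}

\begin{proof}
We prove $(AB)[u]=A[u]B[u]$ by induction from the leaves. Let $g_A$ and $g_B$
be the polynomials of degree at most $r$ at an internal node $u$, so that
$g_A(0)=A[u]$ and $g_B(0)=B[u]$. Their product has degree at most $2r$, and so
$(AB)[u]=\sum_i\lambda_ig_A(i)g_B(i)=A[u]B[u]$.

For the second claim we use induction on $t$. If $t=0$, then $U$ is empty.
Otherwise, call a child of the root \emph{heavy} if at least $(r+1)^{t-1}$
elements of $U$ lie below it. At most $r$ children are heavy. Given the
polynomial $g$ at the root, the subtrees are independent. By induction, the
part of $U$ below a child that is not heavy has a distribution that does not
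depend on $g$. The values of $g$ at the heavy children are uniform and
independent, whatever $c$ is.
\end{proof}

\subsection{Checking a Sum Locally}

Let $G$ be a connected graph whose edges have fixed orientations. A \emph{flow}
assigns an element of $\F$ to each edge. Its \emph{outflow} at a vertex is the
sum over outgoing edges minus the sum over incoming edges. A function $\phi$ on
the vertices is the outflow of some flow if and only if $\sum_v\phi(v)=0$.
Indeed, each edge cancels in the total, and conversely we can route $\phi$
along a spanning tree.

Call $G$ \emph{expanding} if every set $K$ of at most half the vertices has at
least $|K|$ boundary edges.

\begin{lemma}
\label{lem:flow}
Let $G$ be expanding, and let $E'$ be a set of edges. There is a set $U'$ of at
most $2|E'|$ vertices with the following property. For every $\phi$ with sum
zero, the restriction to $E'$ of a uniformly random flow with outflow $\phi$
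has a distribution determined by $\phi|_{U'}$.
\end{lemma}

\begin{proof}
Call a component of $G-E'$ \emph{small} if it has at most half the vertices,
and let $U'$ be the union of the small components. All boundary edges of a
component lie in $E'$, and each edge borders at most two components. Hence
$|U'|\le2|E'|$.

An assignment to $E'$ extends to a flow with outflow $\phi$ if and only if the
net flow out of each component $K$ equals $\sum_{v\in K}\phi(v)$. The flows
with outflow $\phi$ form an affine space and restriction is linear, so the
restriction is uniform on the assignments that satisfy these conditions. The
conditions add up to $0=0$, so any one of them follows from the others. At most
one component is not small, and we may drop its condition. The remaining
conditions involve only $\phi|_{U'}$.
\end{proof}

For an internal node $u$, let $G_u$ be the graph on $V_u$ that joins words
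differing in exactly one position. It has degree $O(\log m)$. It is a Cartesian
power of the complete graph on $\ell$ vertices, so its least nonzero Laplacian
eigenvalue is $\ell$. A set $K$ therefore has at least
$\ell|K|(1-|K|/|V_u|)$ boundary edges, and $G_u$ is expanding.

\subsection{The Certificate}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
\textbf{Description of the Tests.} Besides $y$ and $z$, the string $x$ stores
three tables $A,B,Z:V\to\F$. Each field element occupies
$\lceil\log_2|\F|\rceil$ bits, which are read as an integer modulo $|\F|$. The
\emph{state} of a leaf $v$ is $(y_v,z_v,A(v),B(v),Z(v))$. Consider the
equations over $\F$ which say that $A$, $B$ and $Z$ are consistent, together
with
\begin{equation}
\label{eq:four}
A[\varnothing]=\alpha,\qquad B[\varnothing]=\beta,\qquad
(AB)[\varnothing]=0,\qquad ((A+B)Z)[\varnothing]=1.
\end{equation}
Each of these equations can be written as $\sum_{v\in V_u}\phi(v)=0$ for some
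internal node $u$, where $\phi(v)$ is a fixed function of the state of $v$.
(Any constant term is absorbed into one summand.) For each equation, $x$ also
stores a flow on $G_u$. There is one test for each equation and each
$v\in V_u$. It checks that the outflow at $v$ equals $\phi(v)$.

Each leaf takes part in $3rt+4=O(\log m)$ equations. Hence there are
$O(m\log m)$ tests and $O(m\log^2m)$ field elements. Each test reads
$O(\log m)$ field elements and at most two further bits.

\smallskip\noindent\textbf{Soundness.} If all tests pass, then all equations
hold. By Lemma~\ref{lem:share} and \eqref{eq:four}, we have $\alpha\beta=0$ and
$(\alpha+\beta)Z[\varnothing]=1$ in $\F$. So exactly one of $\alpha,\beta$ is
zero.

\smallskip\noindent\textbf{Completeness.} Given $(y,z)\in\Pi$, the map $\Enc$
takes $A,B,Z$ to be independent random sharings of $\alpha$, $\beta$ and
$(\alpha+\beta)^{-1}$. All equations hold by Lemma~\ref{lem:share}. For each
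equation, it then independently chooses a uniformly random flow with the
required outflow. Field elements are written as their least nonnegative
residues.

\smallskip\noindent\textbf{Privacy.} Fix $M\subseteq[N]$. For each equation,
apply Lemma~\ref{lem:flow} to the set of edges whose flow value has a bit in
$M$. Let $U_0$ be the union of the resulting sets and of the leaves whose state
has a bit in $M$. Then $|U_0|\le2|M|$. Conditioned on all the states, the
distribution of $\Enc(y,z)|_M$ is determined by the states in $U_0$.

If $|U_0|<(r+1)^t$, then by Lemma~\ref{lem:share} the joint distribution of
$A,B,Z$ on $U_0$ does not depend on $(y,z)$, and we take $U=U_0$. Otherwise
$2|M|\ge(r+1)^t\ge m/2^t$, and we take $U=V$.
\end{proof}

\section{A Nearly Cubic Separation}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix $\delta\in(0,1)$. For all sufficiently large integers $a$ and all integers
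$1\le b\le a$, there is a function $f:\moo^n\to\moo$ with $n=O(a^2b\log^3a)$
and the following properties.
\begin{enumerate}
\item For every $\eps\in(0,1/3]$, $f$ has a positive one-sided
$\eps$-approximation of degree $\tilde{O}(a\sqrt{\log(1/\eps)})$ and weight
$2^{\tilde{O}(a\sqrt{\log(1/\eps)})}$.
\item $f$ has a negative one-sided $0$-approximation of degree $\tilde{O}(b)$
and weight $2^{\tilde{O}(b)}$.
\item $\adeg(f)=\Omega((a^2b)^{1-\delta})$.
\end{enumerate}
\end{theorem}

We first define $f$. Let $\gamma=\delta/2$, and fix an odd
$\ell\ge2^{1/\gamma}$. Let $m=\ell^t$ be the least power of $\ell$ that is at
least $a^2$. Thus $m=\Theta(a^2)$ and $2^t\le m^\gamma$. Let $H$ be the DNF on
$b$ variables from Theorem~\ref{thm:dnf}, of constant width $w$. We view each
of its at most $(2b+1)^w$ terms as a set $T$ of pairs $(i,s)$, where $(i,s)$
requires variable $i$ to equal $s\in\moo$.

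Call $x\in\moo^N$ \emph{valid} if it passes all tests of
Theorem~\ref{thm:gadget}. If $x$ is valid, let $\val(x)\in\moo$ be the value of
the pair it stores, which is defined by soundness. Otherwise let
$\val(x)=\bot$. Say that $\sigma\in\{-1,1,\bot\}^b$ \emph{satisfies} $T$ if
$\sigma_i=s$ for all $(i,s)\in T$. For $x_1,\dots,x_b\in\moo^N$, define
\[
f(x_1,\dots,x_b)=1\quad\Longleftrightarrow\quad
(\val(x_1),\dots,\val(x_b))\text{ satisfies some term of }H.
\]
This is a total function of $n=bN=O(a^2b\log^3a)$ variables.

\subsection{The One-Sided Approximations}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
On a single block $x\in\moo^N$, let $g_1=\alpha^2$ and $g_{-1}=\beta^2$, and
let $g_\bot$ be the number of failed tests. These polynomials have degree
$O(\log^2m)$ and take nonnegative integer values, with $g_{\pm1}\le m^2$ and
$g_\bot=O(m\log m)$. They satisfy
\begin{align}
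\label{eq:g1} & g_{\val(x)}(x)\ge1 \quad\text{for every } x,\\
\label{eq:g2} & g_s(x)=0 \quad\text{whenever $x$ is valid and } s\ne\val(x).
\end{align}

\noindent\textbf{The Positive Side.} Put $\xi=\eps/(2(2b+1)^wm^{2w})$.
Substitute exact polynomials for the tests into the polynomial of
Theorem~\ref{thm:and}. This gives a polynomial $\chi$ that equals $1$ on valid
blocks and lies in $[0,\xi]$ on the others. Its degree is
\[
O\left(\sqrt{m\log m\cdot\log(1/\xi)}\cdot\log^2m\right)
=\tilde{O}\left(a\sqrt{\log(1/\eps)}\right).
\]
Define
\[
p=\sum_{T}\ \prod_{(i,s)\in T}\chi(x_i)\,g_s(x_i).
\]
All summands are nonnegative, and a satisfied term contributes at least $1$ by
\eqref{eq:g1}. An unsatisfied term involves either a valid block of the wrong
value or an invalid block. In the first case it contributes $0$ by
\eqref{eq:g2}, and in the second it contributes at most $\xi m^{2w}$. Hence $p$
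is an $(\eps/2)$-detector for $f^{-1}(1)$, of the required degree.

\smallskip\noindent\textbf{The Negative Side.} Let $\Sigma$ be the set of all
$\sigma\in\{-1,1,\bot\}^b$ that satisfy no term, and define
\[
q=\sum_{\sigma\in\Sigma}\ \prod_{i=1}^b g_{\sigma_i}(x_i).
\]
If $f=-1$, then the summand with $\sigma_i=\val(x_i)$ for all $i$ is at least
$1$. Suppose that $f=1$, and let $T$ be a satisfied term. All blocks that occur
in $T$ are valid. By \eqref{eq:g2}, any $\sigma$ with a nonzero product agrees
with their values, and so satisfies $T$. Hence $q=0$. Thus $q$ is a
$0$-detector for $f^{-1}(-1)$, of degree $O(b\log^2m)$.

\smallskip\noindent\textbf{Weights.} On the cube, $p\le m^{O(1)}$ and
$q\le m^{O(b)}$. No coefficient of a polynomial exceeds its largest absolute
value on the cube, and there are at most $(n+1)^d$ monomials of degree at most
$d$. So $2p-1$ and $1-2q$ have the stated weights.
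\end{proof}

\subsection{The Lower Bound}

Privacy will give us a polynomial in the stored pairs that is bounded only on
$\Pi^b$. We therefore need a lower bound that uses no values off the promise.
The following interpolation lemma supplies the measures for it, and is proved
in Appendix~\ref{app:interp}.

\begin{lemma}
\label{lem:interp}
Let $J$ and $\Delta$ be positive integers with $2J\Delta\le(m-1)/2$, and let
$\eta=2(1+\ln J)/\Delta^2$. For each $s\in\moo$ there are a probability
distribution $\mu_s$ and a signed measure $\nu_s$ such that:
\begin{enumerate}
\item both are supported on the pairs in $\Pi$ of value $s$, and
$\|\nu_s\|_1\le\eta$;
\item the measures $\tau_s=\mu_s+\nu_s$ satisfy
$\langle g,\tau_1\rangle=\langle g,\tau_{-1}\rangle$ for every polynomial
$g(y,z)$ of degree less than $2J$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:compose}
In the setting of Lemma~\ref{lem:interp}, suppose that
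$\eta b\le\adeg(H)/100$. Let $R$ be a polynomial in $b$ pairs that is within
$1/4$ of $H(\val(y_1,z_1),\dots,\val(y_b,z_b))$ at every point of $\Pi^b$. Then
$\deg(R)\ge J\cdot\adeg(H)$.
\end{lemma}

\begin{proof}
For $S\subseteq[b]$ and $\sigma\in\moo^b$, define
\[
F_S(\sigma)=\Big\langle R,\ \bigotimes_{i\in S}\nu_{\sigma_i}\otimes
\bigotimes_{i\notin S}\tau_{\sigma_i}\Big\rangle,
\]
where the $i$th factor acts on the $i$th pair. Since $\mu_s=\tau_s-\nu_s$,
\begin{equation}
\label{eq:expand}
\sum_{S\subseteq[b]}(-1)^{|S|}F_S(\sigma)
=\langle R,\ \mu_{\sigma_1}\otimes\dots\otimes\mu_{\sigma_b}\rangle .
\end{equation}
The right side is within $1/4$ of $H(\sigma)$.

Each monomial of $R$ contributes a product of $b$ factors to $F_S$, and the
$i$th factor is a function of $\sigma_i$. By Lemma~\ref{lem:interp}, this
factor is constant unless $i\in S$ or the monomial has degree at least $2J$ in
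the $i$th pair. Therefore
\[
\deg(F_S)\le|S|+\frac{\deg(R)}{2J}.
\]

Let $j=\lceil\adeg(H)/2\rceil\ge1$ and $\theta=\eta b/j\le1/50$. All the
measures are supported on $\Pi$, and $|R|\le5/4$ on $\Pi^b$. Hence
$|F_S|\le\frac54\eta^{|S|}(1+\eta)^b$, and
\[
\sum_{|S|\ge j}|F_S(\sigma)|
\le\frac54e^{\eta b}\sum_{i\ge j}\frac{(\eta b)^i}{i!}
\le\frac54e^{2\eta b}\frac{(\eta b)^j}{j!}
\le\frac54\left(e^{1+2\theta}\theta\right)^j\le\frac1{12}.
\]
The terms of \eqref{eq:expand} with $|S|<j$ thus approximate $H$ to within
$1/3$. It follows that $\adeg(H)\le j-1+\deg(R)/(2J)$. Since
$j-1\le\adeg(H)/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $P$ approximate $f$ to within $1/4$. On $\Pi^b$, define
\[
R=\E\big[P(\Enc(y_1,z_1),\dots,\Enc(y_b,z_b))\big],
\]
where the encodings are independent. By completeness, $R$ is within $1/4$ of
$H$ applied to the values of the pairs.

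Consider a monomial of $P$ that uses the set $M_i$ of positions in block $i$.
Its expectation is a product over the blocks. By privacy, the $i$th factor
agrees on $\Pi$ with a function of at most $2^{t+2}|M_i|$ bits of $(y_i,z_i)$.
So $R$ agrees on $\Pi^b$ with a polynomial of degree at most
$2^{t+2}\deg(P)\le4m^\gamma\deg(P)$.

Take $\Delta=\lceil m^\gamma\rceil$ and
$J=\lfloor(m-1)/(4\Delta)\rfloor=\Omega(m^{1-\gamma})$. Then
$\eta=O(m^{-2\gamma}\log m)$, while $b/\adeg(H)=O(b^\gamma)=O(m^\gamma)$. So
Lemma~\ref{lem:compose} applies once $a$ is large, and gives
\[
\deg(P)\ge\frac{J\cdot\adeg(H)}{4m^\gamma}
=\Omega\big(m^{1-2\gamma}b^{1-\gamma}\big)
=\Omega\big((a^2b)^{1-\delta}\big).
\]
This proves the theorem, since $\adeg_{1/4}(f)=O(\adeg(f))$.
\end{proof}

For learning, we obtain the following consequence. The corresponding bounds for
majorities are time $2^{\tilde{O}(\sqrt n)}$ \citep{KT} and
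$2^{\tilde{\Omega}(n)}$ features \citep{KS}.

\begin{corollary}
\label{cor:learn}
For every $\delta\in(0,1)$ and all sufficiently large $n$, there is a concept
class $\cC$ on $n$ variables with the following properties.
\begin{enumerate}
\item For every $\eps\in(0,1/3]$, $\cC$ is positive, negative and fully
reliably learnable with error parameter $\eps$ in time
$2^{\tilde{O}(n^{1/3}\sqrt{\log(1/\eps)})}\cdot\poly(1/\eps)$.
\item Every set of real functions whose span contains a point-wise
$1/4$-approximation of each member of $\cC$ has size
$2^{\Omega(n^{1-\delta})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta/2$ in place of $\delta$, and choose
$a=b=\Theta(n^{1/3}/\log n)$ so that $f$ has at most $n/2$ variables. Then
$\adeg(f)=\Omega(n^{1-\delta})$. Let $\cC$ consist of the constants and the
pattern class of $f$, padded with unused variables. Renaming and negating
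variables changes neither degree nor weight. The two claims now follow from
Theorems~\ref{thm:KT} and~\ref{thm:pattern}.
\end{proof}

\section{No Tradeoff Between Weight and Degree for Majority}
\label{sec:tradeoff}

The number of examples used in Theorem~\ref{thm:KT} is governed by the weight
of the polynomials. For DNFs, \citet{KT} lowered the weight by raising the
degree. For majority they obtained weight
$2^{\tilde{O}(\sqrt{n\log(1/\eps)})}$, and asked whether a similar tradeoff
exists. We show that their weight is optimal at every degree, up to logarithmic
factors in the exponent. Here $\MAJ(x)=1$ if and only if $\sum_ix_i>0$.

\begin{theorem}
\label{thm:maj}
Let $n$ be sufficiently large and $2^{-n}\le\eps\le1/3$. Every positive or
negative one-sided $\eps$-approximation of $\MAJ$ on $n$ variables has weight
$2^{\Omega(\sqrt{n\log(1/\eps)})}$.
\end{theorem}

\begin{proof}
Let $p$ be a positive approximation of weight $W$, and let
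$k=\lfloor n/8\rfloor$. Form $k$ blocks of four variables, and fix the
remaining variables so that their sum is $1-2k$ or $2-2k$. Given
$\sigma\in\moo^k$, set one uniformly random variable of block $i$ to
$-\sigma_i$ and the other three to $\sigma_i$, independently for each $i$.
Block $i$ has sum $2\sigma_i$, so the majority is $1$ exactly when $\sigma$ is
the all-ones vector $\mathbf 1$. Let $P(\sigma)$ be the expected value of $p$.
Then $P(\mathbf 1)\ge1-\eps$, and $|P+1|\le\eps$ elsewhere.

A product of $j$ variables from block $i$ has expectation $(1-j/2)\sigma_i^j$.
For $j=0,\dots,4$ this equals $1$, $\sigma_i/2$, $0$, $-\sigma_i/2$ and $-1$.
So each monomial of $p$ becomes either zero or
$\pm2^{-|S|}\prod_{i\in S}\sigma_i$ for some set $S$. Let
$D=\lceil\log_2(W/\eps)\rceil$, and obtain $P'$ from $P$ by deleting the terms
of degree greater than $D$. Then $|P'-P|\le2^{-D}W\le\eps$. The polynomial
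\[
\left(\frac{P'(\sigma)+1}{P'(\mathbf 1)+1}\right)^2
\]
equals $1$ at $\mathbf 1$, and is at most $(3\eps/2)^2\le\eps$ elsewhere. If
$\eps\ge2^{-k}$, Theorem~\ref{thm:and} gives
\[
\log_2W\ge\Omega\left(\sqrt{n\log(1/\eps)}\right)-\log_2(1/\eps)-1.
\]
This proves the claim for $\eps\ge2^{-cn}$, where $c>0$ is a small constant.
For smaller $\eps$, the polynomial is also a one-sided $2^{-cn}$-approximation,
so $W=2^{\Omega(n)}$, as required.

For a negative approximation, fix the remaining variables to have sum $2k-1$ or
$2k$. The majority is then $-1$ exactly when $\sigma=-\mathbf 1$, and the same
argument applies to $-P(-\sigma)$.
\end{proof}

\section{Limitations of Our Techniques}
\label{sec:limits}

Our negative approximation multiplies $b$ unbounded polynomials, and it works
because they vanish exactly where they should. No construction with a
zero-error side can substantially improve on Theorem~\ref{thm:main}. The proof
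adapts the argument of \citet[Section~4]{KKWY} for rational degree, whose
potential function goes back to \citet{Aaronson}. We observe that only one of
the two sides needs to be exact.

\begin{theorem}
\label{thm:upper}
Let $a,b\ge2$ be integers. If a total function $f$ has $\adegp(f)\le a$ and
$\adeg_{-,0}(f)\le b$, then
\[
\adeg(f)\le\deg(f)=O\big(a^2b\log^3(ab)\big).
\]
\end{theorem}

\begin{proof}
Fix all variables outside a monomial of $f$ of maximum degree. This preserves
the hypotheses, so we may assume that $f$ has $n=\deg(f)\ge2$ variables. Degree
is at most decision tree depth, so it suffices to build a decision tree for $f$
of depth $O(a^2b\log^3n)$. Let $p$ be a $1/5$-detector for $f^{-1}(1)$ of
degree at most $a$, and let $q$ be a $0$-detector for $f^{-1}(-1)$ of degree at
most $b$. Put $L=\lceil\log_2n\rceil+2$ and $K=3a^2L^2$.

At a node of the tree, restrict $f$, $p$ and $q$ according to the answers so
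far, and suppose that $f$ is not yet constant. Let $\mathcal{S}$ be the family
of all subsets of monomials of $q$. Give a set $S$ the mass $(2n)^{|S|}$, and
let $\Phi\ge1$ be the total mass of $\mathcal{S}$. Charge each non-maximal set
to a member of $\mathcal{S}$ that contains it and has one more element. That
member has $2n$ times the mass and is charged at most $n$ times. So the maximal
sets have total mass at least $\Phi/2$.

Let $x$ maximize $p$ on the current subcube. Then $|p|\le p(x)$ on the subcube,
$p(x)\ge1$ and $q(x)=0$. If $S$ is maximal, then fixing the variables outside
$S$ as in $x$ leaves $q$ a nonzero polynomial. Hence there is a set
$B_S\subseteq S$ such that flipping $B_S$ in $x$ makes $f$ equal to $-1$.

Draw a maximal set with probability proportional to its mass. We claim that
some variable belongs to it with probability at least $1/K$. Suppose not, and
draw $K$ such sets independently. A given variable lies in at least $L$ of them
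with probability at most $\binom KLK^{-L}\le1/L!<1/n$. So we can fix maximal
sets $S_1,\dots,S_K$ such that every variable lies in fewer than $L$ of them.
Select each index $j$ independently with probability $\rho$, and flip in $x$
the union of the selected sets $B_{S_j}$. Let $R(\rho)$ be the expected value
of $p/p(x)$ at the resulting point. Then $R$ is a polynomial of degree at most
$aL$, and $|R|\le1$ on $[0,1]$. Flipping a single $B_{S_j}$ lowers $p/p(x)$
from $1$ to at most $1/5$. Hence $|R'(0)|\ge4K/5>2(aL)^2$, which contradicts
Markov's inequality.

Query the variable given by the claim. For either answer, the new family
contains only members of $\mathcal{S}$ that omit this variable. So the new
total mass is at most $(1-1/(2K))\Phi$. Initially $\Phi\le(n+1)^b(2n)^b$, and
therefore $f$ becomes constant after $O(Kb\log n)=O(a^2b\log^3n)$ queries.
\end{proof}

\section{Discussion}
\label{sec:discussion}

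For majority, the one-sided approximations of \citet{KT} are essentially
optimal in weight as well as in degree. But majority does not show the full
strength of their method. On other classes, one-sided approximation lowers the
exponent from nearly $n$ to about $n^{1/3}$.

We have not shown that the cubic exponent is optimal for all total functions,
because Theorem~\ref{thm:upper} needs one side to have zero error. Is
$\adeg(f)=\tilde{O}(d(f)^3)$ in general? It would also be interesting to remove
the loss of $\delta$ in Theorem~\ref{thm:main}, and to find a super-quadratic
gap within a familiar concept class, such as the monotone functions.

\appendix
\section{Missing Details For Lemma~\ref{lem:interp}}
\label{app:interp}

For an integer $i$ with $0\le i\le(m-1)/2$, let $\omega_i$ be the following
distribution on $\{0,1\}^V$. Choose a random sign, and then a uniformly random
string of Hamming weight $(m-1)/2\pm i$. Let $g$ be a polynomial on $\{0,1\}^V$
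of degree less than $2J$. By symmetrization, $\langle g,\omega_i\rangle$ is an
even polynomial in $i$ of degree less than $2J$. So it equals $G(i^2)$ for a
polynomial $G$ of degree at most $J-1$.

For $j\in[J]$, let $s_j=(2j-1)\Delta$, so that $1\le s_j\le(m-1)/2$. Let
\[
L_j(\zeta)=\prod_{i\in[J],\,i\ne j}\frac{s_i^2-\zeta}{s_i^2-s_j^2}
\]
be the Lagrange basis for the nodes $s_1^2,\dots,s_J^2$, and define
\[
\nu=\sum_{j=1}^J\big(L_j(0)-L_j(1)\big)\,\omega_{s_j}.
\]
Interpolation gives $\langle g,\nu\rangle=G(0)-G(1)$. In other words,
\begin{equation}
\label{eq:match}
\langle g,\ \omega_1+\nu\rangle=\langle g,\omega_0\rangle .
\end{equation}

We next bound $\|\nu\|_1$. In the product defining $L_j(0)$, every factor with
$i>j$ exceeds $1$. Extending the product to all $i\ge1$ can therefore only
increase its absolute value, and
\[
|L_j(0)|\le\prod_{i\ge1,\,i\ne j}
\left|1-\frac{(2j-1)^2}{(2i-1)^2}\right|^{-1}=\frac{4}{\pi(2j-1)}.
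\]
The equality follows by differentiating
$\cos(\pi\zeta/2)=\prod_{i\ge1}\big(1-\zeta^2/(2i-1)^2\big)$ at $\zeta=2j-1$.
Moreover, the ratio $L_j(1)/L_j(0)=\prod_{i\ne j}(1-s_i^{-2})$ lies between
$1-\sum_is_i^{-2}$ and $1$, and $\sum_is_i^{-2}\le\pi^2/(8\Delta^2)$. Hence
\[
\|\nu\|_1\le\frac{\pi^2}{8\Delta^2}\sum_{j=1}^J\frac{4}{\pi(2j-1)}
\le\frac{2(1+\ln J)}{\Delta^2}=\eta .
\]

Finally, define measures on pairs $(y,z)$ by
\[
\mu_1=\omega_1\otimes\omega_0,\qquad \nu_1=\nu\otimes\omega_0,\qquad
\mu_{-1}=\omega_0\otimes\omega_1,\qquad \nu_{-1}=\omega_0\otimes\nu .
\]
The first two are supported where $\alpha\ne0=\beta$, and the last two where
$\alpha=0\ne\beta$. This gives the first property. By \eqref{eq:match}, both
$\tau_1$ and $\tau_{-1}$ agree with $\omega_0\otimes\omega_0$ on every monomial
of degree less than $2J$. This gives the second. \qed

\end{document}
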